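# Optimal Reinforcement Learning from One-Step Learners for Arbitrary Model Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic inhomogeneous Markov decision processes (MDPs) whose transition kernels lie in an arbitrary known class. We assume no dimension bound, covering number, convexity or completeness. The only hypothesis concerns the bandit problem in which a single transition is made and the next state is scored by one fixed, known function. Suppose that each such problem, with adaptively chosen menus and prices, has a deterministic learner with regret $\sigma\sqrt{Dn}+D$ over $n$ rounds at noise level $\sigma$. Our algorithm, LIFT, uses these learners as black boxes. Over $K$ episodes of length $H$ with i.i.d. initial states, its expected regret is $O(\sqrt{DH^3K\log H})$ plus a lower-order term. The factor $\sqrt{H^3\log H}$ is optimal up to an absolute constant, including the logarithm. The minimax rates of tabular, linear and linear mixture MDPs follow as special cases. So does a new bound that needs a small eluder dimension for only one value function at a time.

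## 1 Introduction

Minimax regret bounds in reinforcement learning (RL) have been proved one model at a time. Up to logarithms, the rate is $\sqrt{SAH^3K}$ for tabular MDPs, and $d\sqrt{H^3K}$ for both linear MDPs and linear mixture MDPs. Each rate is $H^{3/2}$ times the regret of the corresponding bandit problem. Each proof, however, relies on an estimator and a confidence set built for its own model.

The analysis of linear MDPs by Hu et al. (2022) suggests a common cause. They split the estimation error into a dominant term $(\widehat P-P)V^*$ and a correction term $(\widehat P-P)(\widehat V-V^*)$. The dominant term involves one fixed function, and it alone determines the rate. The structure shared by different value functions serves mainly to control the correction. This raises the question of whether that shared structure is needed at all:

> *If a model class can be learned for one step and one fixed value function at a time, can it be learned over $H$ steps at the optimal rate?*

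We prove that it can, for every model class, and we determine the worst-case cost of the horizon up to a constant.

**Table 1.** Leading regret terms. Logarithms are omitted except in the last two rows.

| Result | Assumption | Regret |
|---|---|---|
| Zhang et al. (2020) | Tabular MDP | $\sqrt{SAH^3K}$ |
| He et al. (2023); Agarwal et al. (2023); Hu et al. (2022) | Linear MDP | $d\sqrt{H^3K}$ |
| Zhou et al. (2021) | Linear mixture MDP, $d\ge H$ | $d\sqrt{H^3K}$ |
| Agarwal et al. (2023) | One class $\mathcal F$ contains all backups | $\sqrt{\dim(\mathcal F)\log\lvert\mathcal F\rvert H^3K}$ |
| LIFT (**Theorem 6.1**) | Any class of one-step complexity $D$ | $O(\sqrt{DH^3K\log H})$ |
| Lower bound (**Theorem 6.5**) | A class with $D=O(1)$ | $\Omega(\sqrt{H^3K\log H})$ |

The contributions are as follows.

- We give a black-box reduction from RL to one-step problems that loses a factor $O(\sqrt{H^3\log H})$ in the leading term. We also show that no algorithm can do better in general.
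- We show that every deterministic one-step learner can be turned into an optimistic forecaster with essentially the same guarantee. The proof uses Sperner's lemma.
- We control the correction term without uniform convergence. The overhead is linear in $D$, so the leading term dominates once $K/D$ exceeds a polynomial in $H$ and logarithms.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The truncation of $x$ to $[a,b]$ is $[x]_{[a,b]}$. The mean of $f$ under a distribution $\nu$ is $\nu(f)$, and $\nu(f-g)_+$ is the mean of $(f-g)_+$. The letter $C$ denotes an absolute constant that may change from line to line.

## 2 Related Work

**Minimax regret for specific models.** Azar et al. (2017) obtained the optimal tabular rate using the law of total variance, and Zamir et al. (2026) removed the remaining logarithms. For linear MDPs, He et al. (2023), Agarwal et al. (2023) and the corrected version of Hu et al. (2022) match the lower bound of Zhou et al. (2021). Zhao et al. (2026) reduced the additive term to $d^5H^4$.

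**General function approximation.** Wang et al. (2020) and Agarwal et al. (2023) assume that one small class contains the backups of all value functions. Ayoub et al. (2020) measure the complexity of the model class with the value function as part of the input. The general upper bounds of Foster et al. (2021) depend on the complexity of estimating the model or on the size of a policy class. Our hypothesis involves one value function at a time, and different functions may use unrelated learners.

**Reductions.** Kash et al. (2024) place a bandit learner in each state of a fast-mixing tabular MDP. Li et al. (2011) reduce RL to learning the whole transition kernel in a "knows what it knows" model. The closest work is that of Liu et al. (2023). They combine exponential weights with optimistic policy evaluation on fresh data, and find an $\epsilon$-optimal policy with a number of episodes of order $\epsilon^{-3}$. We use the same combination as an inner loop. Reaching the optimal rate, starting from a bandit guarantee alone, requires the tools of Section 7.

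**Borrowed techniques.** We also use the following known ideas.

- Reference value functions (Sidford et al., 2018; Zhang et al., 2020).
- Action elimination (Even-Dar et al., 2006).
- One experts algorithm per state (Even-Dar et al., 2009), with the regret decomposition of Cai et al. (2020) and Shani et al. (2020).
- Grouping samples by variance (Zhang et al., 2021).
- Sperner's lemma applied to price vectors, as in rent division (Su, 1999).

## 3 Preliminaries

An episodic MDP is a tuple $\{\mathcal S,\mathcal A,H,\{P_h\}_h,\{r_h\}_h,\rho\}$. The sets $\mathcal S$ and $\mathcal A$ are finite, with $A=|\mathcal A|$ and $\mathcal X=\mathcal S\times\mathcal A$. The size of $\mathcal S$ does not enter our general bounds. The rewards $r_h:\mathcal X\to[0,1]$ are known and arbitrary. The initial distribution $\rho$ is unknown. Each $P_h$ is an unknown member of a known set $\mathcal P$ of kernels from $\mathcal X$ to $\mathcal S$.

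For $V:\mathcal S\to\mathbb R$, let $PV(x)$ and $\mathbb V_PV(x)$ be the mean and variance of $V(s')$ under $s'\sim P(\cdot\mid x)$. Policies are Markov and may be randomized. We write $V_h^\pi$, $V_h^*$ and $Q_h^*$ for the usual value functions, $\pi^*$ for a deterministic optimal policy, and $\nu_h^\pi$ for the law of $(s_h,a_h)$ under $\pi$. A function of $s$ is also viewed as a function of $(s,a)$.

**Learning Protocol.** In episode $k\in[K]$ the agent chooses $\pi^k$ and observes a trajectory started from $s_1\sim\rho$. We set
$$\operatorname{Regret}(K)=\sum_{k=1}^K\rho\big(V_1^*-V_1^{\pi^k}\big),\qquad \iota=\log(2AHK).$$

**Definition 3.1 (One-step problem).** The learner is given a *target* $V:\mathcal S\to[0,1]$, a nonempty set $Y\subseteq\mathcal X$, a noise level $\sigma\in(0,1]$ and a number of rounds $n$. The kernel $P\in\mathcal P$ is unknown and satisfies $\mathbb V_PV\le\sigma^2$ on $Y$. Put $f=PV$.

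In each round an adversary offers a menu $Y'\subseteq Y$ with prices $c:Y'\to[0,1]$. The adversary knows $P$, sees the past and may randomize. The learner either passes and earns $0$, or picks $x\in Y'$, earns $f(x)-c(x)$ in expectation and observes $s'\sim P(\cdot\mid x)$. The regret of the round is the best available expected earning, passing included, minus the learner's.

This is a contextual bandit in which the menu is the context and the price is a known cost.

**Definition 3.2 (One-step complexity).** The class $\mathcal P$ has *one-step complexity at most* $D\ge1$ if every one-step problem with $n\le K$ has a deterministic learner whose expected total regret is at most
$$\sigma\sqrt{Dn}+D$$
for all eligible $P$ and all adversaries. The number $D$ may depend on $K$.

An *index rule* maintains a function $u$ on $Y$. It picks a maximizer of $u-c$ if the maximum is positive, and passes otherwise. Its regret in one round is at most
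$$\max_Y(f-u)_++(u-f)_+(x),\tag{1}$$
where $x$ is the pair picked and the last term is absent on a pass. Standard UCB algorithms are index rules, but Definition 3.2 does not require this form.

## 4 Strategic Exploration with General Model Classes

### 4.1 Dominant Term and Correction Term

An optimistic algorithm must estimate $P_h\widehat V_{h+1}$ for a value estimate $\widehat V_{h+1}$ that changes during learning. For a fixed reference function $\underline V_{h+1}$,
$$P_h\widehat V_{h+1}=\underbrace{P_h\underline V_{h+1}}_{\text{dominant term}}+\underbrace{P_h(\widehat V_{h+1}-\underline V_{h+1})}_{\text{correction term}}.$$
Hu et al. (2022) use this split in their analysis, with $V^*_{h+1}$ as the reference. A black box must be told its target, so in our setting the algorithm itself has to perform the split.

### 4.2 Barriers to Minimax Optimality

**No confidence bounds.** A one-step learner outputs only choices. Exploration over several stages needs optimistic values at pairs that have not been visited.

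**Moving targets.** Without a covering argument, data cannot be reused after the target changes. Each restart of the learner costs a new $\sqrt{Dn}$. An optimal constant therefore requires a single reference function and a correction that is cheap to relearn.

**No weighted regression.** The saving of $\sqrt H$ comes from unequal variances, and a black box accepts no weights. We can run one learner for each variance level. However, a level that the agent stops visiting may then remain underestimated forever.

## 5 Optimal Exploration from One-Step Learners

In Sections 5 and 7 and Appendices A–C, **rewards are divided by $H$**, so that all values lie in $[0,1]$. The algorithm uses three subroutines.

- $\mathrm{Upper}(\pi,h,V,\gamma)$ plays $\pi$ in fresh episodes. It returns an upper bound on $P_hV$ that is valid everywhere and has mean error at most $\gamma$ under $\nu_h^\pi$ (Lemma 7.2).
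- $\mathrm{Forecast}(V,Y,v,\tau,n)$ runs for $n$ rounds. In each round it announces an optimistic estimate of $PV$ on $Y$ and then receives a transition. Here $v$ is a variance bound and $\tau$ is a variance floor (Lemma 7.3).
- Given action sets $\mathcal A_h(s)$, widths $w_h(s)$ and a number of iterations $B$, the *exponential-weights policy* for gains $Q_1,\dots,Q_{b-1}$ is
$$\pi_{b,h}(a\mid s)\propto\exp\Big(\frac{\sqrt{8\iota/B}}{w_h(s)}\sum_{b'<b}Q_{b',h}(s,a)\Big),\qquad a\in\mathcal A_h(s).\tag{2}$$
It is uniform on $\mathcal A_h(s)$ when $w_h(s)=0$.

---

**Algorithm 1: LIFT**

**Input:** $\epsilon=2^{-l}$ and a batch size $n$. Put $B=\lfloor K/(2Hn)\rfloor$. Stop as soon as $K$ episodes have been played.

1. Apply Halve $l$ times to the trivial bracket (Section 5.1). Call the result $(\mathcal A_h,\underline V_h,\overline V_h)_h$. Let $w_h=\overline V_h-\underline V_h$, and let $Y_h$ be the set of admissible pairs at stage $h$.
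2. Compute the variance bounds $v_h$ (Section 5.2).
3. For each $h$, start $F_h=\mathrm{Forecast}(\underline V_{h+1},Y_h,v_h,1/H,HnB)$.
4. For $b=1,\dots,B$:
   - (a) Let $\pi_b$ be the policy (2) for the gains $\widehat Q_1,\dots,\widehat Q_{b-1}$. Set $\widehat V_{b,H+1}=0$.
   - (b) *Dominant term.* Play $\pi_b$ for $Hn$ episodes, giving each stage-$h$ transition to $F_h$. Let $\bar g_{b,h}$ be the average of the $Hn$ announcements of $F_h$.
   - (c) *Correction term.* For $h=H,\dots,1$, play $\pi_b$ for $n$ more episodes. Give their stage-$h$ transitions to a new $\mathrm{Forecast}(\widehat V_{b,h+1}-\underline V_{h+1},Y_h,w_h,\epsilon,n)$, and let $\bar e_{b,h}$ be its average announcement. Set
   $$\widehat Q_{b,h}=\big[r_h+\bar g_{b,h}+\bar e_{b,h}\big]_{[\underline V_h,\overline V_h]},\qquad \widehat V_{b,h}(s)=\sum_a\pi_{b,h}(a\mid s)\widehat Q_{b,h}(s,a).$$
5. Play any admissible policy in the remaining episodes.

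---

An instruction can be undefined only after a call to Upper has failed. In that case the algorithm plays arbitrarily from then on.

### 5.1 Brackets

Given nonempty sets $\mathcal A_h(s)\subseteq\mathcal A$, a pair or a policy is *admissible* if it uses only these actions. Define
$$\|u\|_h=\max_{\pi\text{ admissible}}\nu_h^\pi(|u|).$$
Functions $w_h:\mathcal S\to[0,1]$ form an *$\epsilon$-envelope* if $\rho(w_1)\le\epsilon$ and $P_hw_{h+1}\le w_h$ on admissible pairs. By induction on $h$, an $\epsilon$-envelope satisfies $\|w_h\|_h\le\epsilon$.

**Definition 5.1 (Bracket).** A *bracket of width $\epsilon$* consists of sets $\mathcal A_h(s)$ and functions $0\le\underline V_h\le\overline V_h\le1$, with $\overline V_{H+1}=0$, such that:

- (i) $\mathcal A_h(s)$ contains every maximizer of $Q_h^*(s,\cdot)$;
- (ii) $\underline V_h\le r_h+P_h\underline V_{h+1}$ and $r_h+P_h\overline V_{h+1}\le\overline V_h$ on admissible pairs;
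- (iii) $\rho(\overline V_1-\underline V_1)\le\epsilon$.

By (ii), the functions $w_h=\overline V_h-\underline V_h$ form an $\epsilon$-envelope, and $\underline V_h\le V_h^\pi\le\overline V_h$ for every admissible $\pi$. Since $\pi^*$ is admissible, every admissible policy is $\epsilon$-optimal. The *trivial bracket* keeps all actions and takes $\underline V_h=0$ and $\overline V_h=(H-h+1)/H$. It has width $1$.

**Procedure Backup.** This procedure estimates $P_hV$ accurately under all admissible policies at once. It takes an $\epsilon$-envelope $w$, a stage $h$, a target $V$ and an accuracy $\alpha\in(0,1]$. It also takes functions with $f^-\le P_hV\le f^+\le f^-+w_h$ on admissible pairs.

Put $\gamma=\alpha\epsilon/(4H)$ and $B'=\lceil4H^2\iota/\alpha^2\rceil$. For $b=1,\dots,B'$, let $\pi_b$ follow (2), with $B'$ iterations, at stages up to $h$, and let it be admissible afterwards. Compute
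$$\overline f_b=\min\{f^+,\mathrm{Upper}(\pi_b,h,V,\gamma)\},\qquad\underline f_b=\max\{f^-,1-\mathrm{Upper}(\pi_b,h,1-V,\gamma)\}.$$
The gains used in (2) are
$$Q_{b,h}=\overline f_b-\underline f_b,\qquad Q_{b,i}=\min\{w_i,\mathrm{Upper}(\pi_b,i,W_{b,i+1},\gamma)\}\quad(i=h-1,\dots,1),$$
where $W_{b,i}(s)=\sum_a\pi_{b,i}(a\mid s)Q_{b,i}(s,a)$. Return the averages $\underline f$ and $\overline f$ of $\underline f_b$ and $\overline f_b$ over $b$.

**Procedure Halve.** The input is a bracket of width $\epsilon$. For a target $V$ between $\underline V_{h+1}$ and $\overline V_{h+1}$, condition (ii) allows a call to Backup with
$$f^-=\underline V_h-r_h,\qquad f^+=\overline V_h-r_h,\qquad\alpha=1/(8H^2).$$
Write $T_h^-V=r_h+\underline f$ and $T_h^+V=r_h+\overline f$ for the results. Starting from $U_{H+1}=L_{H+1}=M_{H+1}=0$, compute for $h=H,\dots,1$:
$$U_h(s)=\max_{a\in\mathcal A_h(s)}T_h^+U_{h+1}(s,a),\qquad L_h(s)=\max_{a\in\mathcal A_h(s)}T_h^-L_{h+1}(s,a),$$
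$$\mathcal A_h'(s)=\{a\in\mathcal A_h(s):T_h^+U_{h+1}(s,a)\ge L_h(s)\},\qquad M_h(s)=\min_{a\in\mathcal A_h'(s)}T_h^-M_{h+1}(s,a).$$
Return $(\mathcal A_h',M_h,U_h)_h$.

### 5.2 Variance Estimation

Keep the action sets of the final bracket. For each $h$, call Backup with the $1$-envelope $w\equiv1$, the target $\underline V_{h+1}^2$, the bounds $f^-=0$ and $f^+=1$, and $\alpha=1/H$. Let $u_h$ be the upper function returned, and define
$$v_h=u_h-(\underline V_h-r_h)_+^2.\tag{3}$$

## 6 Main Results

The statements in this section use the original scale $r_h\in[0,1]$.

### 6.1 Statistical Complexity

**Theorem 6.1 (Regret Upper Bound).** *Let $\mathcal P$ be any class of one-step complexity at most $D$. With the parameters given in Appendix C.1, LIFT satisfies*
$$\mathbb E[\operatorname{Regret}(K)]\le C\sqrt{DH^3K\log(2H)}+C\iota^2H^8D^{4/7}K^{3/7}.$$

*Proof Sketch.* We use normalized rewards and omit powers of $H$ and $\iota$ in the lower-order terms. Lines 1–2 cost $D/\epsilon$. After them, every admissible policy is $\epsilon$-optimal, so the exponential weights cost only $\epsilon\sqrt{nK}$. The correction has mean variance at most $\epsilon$, so relearning it in every block costs $K\sqrt{D\epsilon/n}$. Balancing these three costs gives $D^{4/7}K^{3/7}$.

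The dominant term keeps one target per stage for the whole run. Its variance bounds sum to at most $3$ along any admissible policy, so it costs $O(\sqrt{DHK\log(2H)})$. Appendix C.1 gives the full proof. ∎

A polynomial loss in $H$ is possible without any sensitivity to the noise level.

**Theorem 6.2.** *Suppose that Definition 3.2 holds for $\sigma=1$ only. Applying Halve repeatedly gives $\mathbb E[\operatorname{Regret}(K)]\le C\iota H^8\sqrt{DK}$. In particular, one-step regret $\Gamma n^\beta$, with $\Gamma\ge1$ and $\beta\in[1/2,1)$, gives regret $C\iota H^8\Gamma K^\beta$.*

For each target $V$, let $\mathcal F_V=\{PV:P\in\mathcal P\}$.

**Corollary 6.3.** *Theorem 6.1 applies with the following values of $D$.*

- *(a) If $\mathcal P$ is arbitrary and $S=|\mathcal S|$, then $D=O(SA\log^2(2SAK))$.*
- *(b) If each $\mathcal F_V$ has eluder dimension at most $d\ge1$ at scale $1/(2K)$, and contains a sup-norm $1/K$-net of size at most $\mathcal N$, then $D=O(d\log(2\mathcal NK)\log(2K))$.*
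- *(c) If each $\mathcal F_V$ spans a space of dimension at most $d$, then $D=O(d^2\log^3(2dK))$.*

**Remark 6.4.** Part (c) covers linear MDPs, linear mixture MDPs and their sums, with no norm assumptions. Part (b) places no bound on the size of $\mathcal P$, of $\bigcup_V\mathcal F_V$, or of a class of bonuses.

The first term of Theorem 6.1 dominates when $K\ge\iota^{28}H^{91}D$. For linear MDPs this threshold is quadratic in $d$, apart from powers of $\iota$, whereas the bound of Zhao et al. (2026) needs $K\gtrsim d^8H^5$. Their dependence on $H$ is much smaller, and they allow adversarial initial states.

**Lower Bound.** For linear MDPs, the leading term matches the $\Omega(d\sqrt{H^3K})$ bound of Zhou et al. (2021) up to logarithms. The dependence on $H$ is also sharp in a stronger sense.

**Theorem 6.5.** *There are absolute constants $D_0$ and $c>0$ with the following property. For every $H\ge2$ there is a class with two actions whose one-step complexity is at most $D_0$ for all $K$. For suitable known rewards and every $K\ge H\log_2H$, every algorithm has*
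$$\mathbb E[\operatorname{Regret}(K)]\ge c\sqrt{H^3K\log H}$$
*on some MDP with kernels in this class.*

Thus, as $K\to\infty$, the largest possible ratio between the minimax regret and $\sqrt{DK}$ is $\Theta(\sqrt{H^3\log H})$. Remark D.1 shows that the factor $\sigma$ in Definition 3.2 is needed for this conclusion.

### 6.2 Space and Computational Complexities

For a general black box, the search in Sperner's lemma need not be efficient. For an index rule with values in $[0,1]$, no search is needed, because the index itself can be announced.

Every stage-$h$ function in LIFT can be evaluated at $s$ from the stage-$h$ announcements at the pairs $(s,a)$. There are at most $K$ announcements per stage. With index rules, the reduction therefore stores at most $HK$ indices, and evaluates a policy or a target at one state with $O(AK)$ index evaluations.

## 7 Mechanism Towards Minimax Optimality

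### 7.1 Every One-Step Learner Yields an Optimistic Forecaster

A *forecaster* works in ticks. At each tick it announces $g:Y\to[0,1]$ and then receives one of two inputs:

- a *blank*, for which it is charged $\max_Y(f-g)_+$;
- a pair $x\in Y$ and a next state $s'$, for which it is charged $(g-f)_+(x)$.

The choice between blank and pair, and the pair itself, may depend on $P$, $g$, the past and outside randomness. Given all of these, $s'$ must have law $P(\cdot\mid x)$.

**Lemma 7.1.** *For every one-step problem $(V,Y,\sigma,n)$ with $n\le K$, there is a forecaster whose expected total charge over at most $n$ ticks is at most $\sigma\sqrt{Dn}+2D$.*

The forecaster announces prices at which the learner is nearly indifferent among all its options. Averaging and taking medians then gives the subroutine Upper.

**Lemma 7.2 (Upper).** *Let $\gamma\in(0,1]$. From $O(\iota D/\gamma^2)$ independent transitions with $x\sim\nu$, at most $K$ in total, one can compute $\overline f$ such that, with probability at least $1-e^{-2\iota}$,*
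$$\overline f\ge PV\ \text{ on }\mathcal X,\qquad\nu(\overline f-PV)\le\gamma.$$
*Only the case $\sigma=1$ of Definition 3.2 is used.*

A call to Upper *succeeds* if both inequalities hold.

### 7.2 Variance Adaptation Without Weights

We run one forecaster for each variance level. Each receives blanks at a controlled rate, so it is charged for underestimation even when its level is never visited.

**Lemma 7.3 (Forecast).** *Let $v:Y\to[0,1]$ be known, with $v\ge\mathbb V_PV$ on $Y$. Let $\tau\in(0,1]$, $J=\lfloor\log_2(2/\tau)\rfloor$ and $n\le K/2$. There is a procedure that, in round $t\in[n]$, announces $g_t$ and then receives a transition from an adaptively chosen $x_t\in Y$. For every fixed distribution $\nu^*$ on $Y$,*
$$\mathbb E\sum_{t=1}^n\big[\nu^*(f-g_t)_++(g_t-f)_+(x_t)\big]\le C\big(\sqrt{DJ\tau n}+DJ\iota\big)\Big(1+\frac{\nu^*(v)+\bar v}{\tau}\Big),$$
*where $f=PV$ and $\bar v=\frac1n\mathbb E\sum_tv(x_t)$.*

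### 7.3 Building the Reference Function

Backup runs policy optimization with the width of its own confidence band as the reward. The learning rate at $s$ is scaled by $1/w_h(s)$, so the number of iterations does not depend on $\epsilon$. This scaling is what gives a sample cost of order $\epsilon^{-2}$.

The next three lemmas assume that all calls to Upper succeed. Each procedure plays only policies that are admissible for its input.

**Lemma 7.4 (Backup).** *Backup uses $O(\iota^2H^5D/(\alpha^4\epsilon^2))$ episodes. Its output satisfies $f^-\le\underline f\le P_hV\le\overline f\le f^+$ on admissible pairs, and $\|\overline f-\underline f\|_h\le\alpha\epsilon$.*

**Lemma 7.5 (Halve).** *Halve uses $O(\iota^2H^{14}D/\epsilon^2)$ episodes and returns a bracket of width $\epsilon/2$.*

**Lemma 7.6 (Total variance).** *The functions (3) are computed from $O(\iota^2H^{10}D)$ episodes. They satisfy $\mathbb V_{P_h}\underline V_{h+1}\le v_h\le1$ on admissible pairs, and $\sum_h\nu_h^\pi(v_h)\le3$ for every admissible $\pi$.*

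Lemmas 7.1–7.3 are proved in Appendix A, and Lemmas 7.4–7.6 in Appendix B.

## 8 Conclusion

For every model class, one-step learners for fixed value functions suffice for RL. Their regret is multiplied by $O(\sqrt{H^3\log H})$ in the leading term, and this factor is optimal in the worst case.

Our results concern expected regret, i.i.d. initial states and deterministic one-step learners. We have not shown that they extend to randomized one-step learners, or to the adversarial initial states allowed by Hu et al. (2022). The powers of $H$ in the lower-order term have not been optimized.

# Appendices

Appendix A constructs the forecasters, and Appendix B analyzes brackets. Appendices C and D prove the upper and lower bounds. Appendix E proves Corollary 6.3, and Appendix F collects standard lemmas.

## A Optimistic Forecasters

### A.1 Proof of Lemma 7.1

We simulate the learner of Definition 3.2. Fix its history at the current tick. To *offer* $c\in[0,1]^Y$ means to present the menu $\{x:c(x)<1\}$ at prices $c$. Give each $c$ a label in $Y\cup\{\perp\}$ as follows.

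- If the learner would pick $x$, the label is $x$.
- If it would pass and some price is $0$, the label is the first $x$ with $c(x)=0$.
- Otherwise the label is $\perp$.

Consider the simplex of nonnegative vectors $z$, indexed by $Y\cup\{\perp\}$, whose coordinates sum to $|Y|$. Give $z$ the label of the price vector $c(x)=(1-z_x)_+$. If the label is $x$, then $c(x)<1$, so $z_x>0$. If the label is $\perp$, then $z_x<1$ for every $x\in Y$, so $z_\perp>0$.

Sperner's lemma (Lemma F.1), applied to a fine triangulation, now gives price vectors $c^y$ for $y\in Y\cup\{\perp\}$. Each $c^y$ has label $y$, and any two are within $1/n$ in sup norm. Announce $g=c^\perp$.

If a blank arrives, offer $c^\perp$. The learner passes. Since $f\le1$, pairs of price $1$ contribute nothing to $\max_Y(f-g)_+$. The learner's regret therefore equals the charge.

If $(x,s')$ arrives, offer $c^x$. There are two cases.

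- The learner picks $x$. Show it $s'$. Its regret is at least $(c^x-f)_+(x)\ge(g-f)_+(x)-1/n$.
- The learner passes. Then $c^x(x)=0$, so the charge is at most $1/n$, while the regret is nonnegative.

The total charge thus exceeds the learner's regret by at most $1\le D$. Each menu is chosen without using the current $s'$, so the simulation defines a valid adversary. If fewer than $n$ ticks occur, pad them with blanks, which can only increase the charge. ∎

### A.2 Proof of Lemma 7.2

Put $f=PV$, $m=\lceil240^2D/\gamma^2\rceil$ and $\kappa=6\sqrt{D/m}\le\gamma/40$. Let $\ell$ be the smallest odd integer with $\ell\ge64\iota$. Use $\ell$ groups of $m$ samples.

In each group, run Lemma 7.1 with $Y=\mathcal X$ and $\sigma=1$. For each sample, toss a fair coin and feed either a blank or the sample. Given the past, the expected charge at tick $t$ is $\frac12\Phi(g_t)$, where
$$\Phi(g)=\max_{\mathcal X}(f-g)_++\nu(g-f)_+.$$
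The functional $\Phi$ is convex. Hence the average announcement $\bar g$ satisfies
$$\mathbb E\,\Phi(\bar g)\le2(\sqrt{Dm}+2D)/m\le\kappa.$$

Call a group *good* if $\Phi(\bar g)\le8\kappa$. By Markov's inequality, each group is good with probability at least $7/8$. By Hoeffding's inequality, at least $3\ell/4$ groups are good, except with probability $e^{-\ell/32}\le e^{-2\iota}$. Assume that this holds.

Let $\mu$ be the pointwise median of the $\ell$ averages. At each $x$, some good group has $\bar g(x)\le\mu(x)$, so $\mu\ge f-8\kappa$. Also, at least $\ell/4$ good groups have $\bar g(x)\ge\mu(x)$, so
$$(\mu-f)_+\le\frac4\ell\sum_{\text{good groups}}(\bar g-f)_+.$$
It follows that $\nu(\mu-f)_+\le32\kappa$. The function $\overline f=\mu+8\kappa$ has both required properties. ∎

### A.3 Proof of Lemma 7.3

**Construction.** Let $\sigma_j^2=2^{-j}$ for $0\le j<J$, so that $\tau\le\sigma_{J-1}^2<2\tau$. Put $x$ in $Y^j$ for the largest $j<J$ with $v(x)\le\sigma_j^2$. Then
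$$\sigma_j^2\le2(v(x)+\tau)\qquad\text{for }x\in Y^j.\tag{4}$$

Each nonempty level $j$ runs in epochs $i=0,1,\dots$. Epoch $i$ uses a new forecaster from Lemma 7.1 for the problem $(V,Y^j,\sigma_j,m_{j,i})$, where
$$m_{j,i}=2^im_{j,0},\qquad m_{j,0}=\big\lceil n\tau/(J\sigma_j^2)\big\rceil\le n.$$
On $Y^j$, the function $g_t$ is the current announcement of this forecaster. In each round the forecaster receives a blank with probability $m_{j,i}/(4n)$, using a fresh coin. Otherwise it receives the transition if $x_t\in Y^j$, and no tick occurs if $x_t\notin Y^j$. After $m_{j,i}$ ticks, the next round starts a new epoch.

Any epoch that starts satisfies $m_{j,i}=m_{j,0}+\sum_{i'<i}m_{j,i'}\le2n$. Its length is therefore at most $K$, and its blank probability is at most $1/2$. At most $C\iota$ epochs start.

**Epoch lengths.** Let $G_j$ be the planned length of the last epoch started, and let $N_j$ count the rounds with $x_t\in Y^j$. Then $G_j$ is at most $m_{j,0}+N_j$ plus the number of blanks. The expected number of blanks is at most $\mathbb EG_j/4$. Hence
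$$\mathbb EG_j\le\tfrac43(m_{j,0}+\mathbb EN_j).\tag{5}$$

**Charges.** In a round of epoch $i$, the expected charge given the past and $x_t$ is at least
$$\frac{m_{j,i}}{4n}\max_{Y^j}(f-g_t)_++\frac12(g_t-f)_+(x_t)\mathbf 1\{x_t\in Y^j\}.$$
Conditionally on the start of epoch $i$, its expected total charge is at most $R_{j,i}=\sigma_j\sqrt{Dm_{j,i}}+2D$.

For underestimation, we obtain
$$\mathbb E\sum_t\max_{Y^j}(f-g_t)_+\le\sum_{i\ge0}\frac{4n}{m_{j,i}}R_{j,i}\le C\frac{\sigma_j^2}{\tau}\big(\sqrt{DJ\tau n}+DJ\big).$$
Multiply by $\nu^*(Y^j)$ and sum over $j$. By (4), $\sum_j\nu^*(Y^j)\sigma_j^2\le2(\nu^*(v)+\tau)$. This bounds the first sum in the lemma.

For overestimation, we sum $2R_{j,i}$ over the epochs that start. Jensen's and the Cauchy–Schwarz inequalities give
$$\mathbb E\sum_t(g_t-f)_+(x_t)\le C\sum_j\big(\sigma_j\sqrt{D\,\mathbb EG_j}+D\iota\big)\le C\sqrt{DJ\sum_j\sigma_j^2\,\mathbb EG_j}+CDJ\iota.$$
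By (4) and (5), $\sum_j\sigma_j^2\,\mathbb EG_j\le C(1+n\tau+n\bar v)$. This bounds the second sum. ∎

## B Brackets and Variance Bounds

### B.1 Proof of Lemma 7.4

There are at most $B'(H+1)$ calls to Upper, each with $O(\iota H^2D/(\alpha\epsilon)^2)$ episodes. This gives the episode count. The inequalities $f^-\le\underline f_b\le P_hV\le\overline f_b\le f^+$ hold for each $b$, and so they hold for the averages.

We have $0\le Q_{b,h}\le w_h$. If $0\le Q_{b,i+1}\le w_{i+1}$, then $P_iW_{b,i+1}\le P_iw_{i+1}\le w_i$. Both arguments of the minimum that defines $Q_{b,i}$ are then at least $P_iW_{b,i+1}$. By backward induction, on admissible pairs,
$$0\le P_iW_{b,i+1}\le Q_{b,i}\le w_i\qquad(i<h).\tag{6}$$

The accuracy of Upper gives $\nu_h^{\pi_b}(W_{b,h})\le2\gamma$, and $\nu_i^{\pi_b}(W_{b,i})\le\nu_{i+1}^{\pi_b}(W_{b,i+1})+\gamma$ for $i<h$. Therefore
$$\rho(W_{b,1})\le(h+1)\gamma\le\alpha\epsilon/2.$$

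Now fix any admissible $\pi$. By (6), $\nu_i^\pi(Q_{b,i})\ge\nu_{i+1}^\pi(W_{b,i+1})$. Telescoping gives
$$\nu_h^\pi(Q_{b,h})\le\rho(W_{b,1})+\sum_{i\le h}\nu_i^\pi(Q_{b,i}-W_{b,i}).$$
By Lemma F.2, $\sum_b(Q_{b,i}-W_{b,i})\le w_i\sqrt{B'\iota}$ at every admissible pair. Average over $b$ and use $\nu_i^\pi(w_i)\le\epsilon$ to get
$$\nu_h^\pi(\overline f-\underline f)\le\alpha\epsilon/2+H\epsilon\sqrt{\iota/B'}\le\alpha\epsilon.\qquad∎$$

### B.2 Proof of Lemma 7.5

There are $3H$ calls to Backup with $\alpha=1/(8H^2)$, which gives the episode count. By Lemma 7.4, $T_h^\pm V$ lies between $\underline V_h$ and $\overline V_h$. The same is then true of $U_h$, $L_h$ and $M_h$, so every call is valid.

**Conditions (i) and (ii).** Optimal actions are admissible, so backward induction gives $L_h\le V_h^*\le U_h$. If $a$ is optimal at $s$, then
$$T_h^+U_{h+1}(s,a)\ge Q_h^*(s,a)=V_h^*(s)\ge L_h(s).$$
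Hence $a\in\mathcal A_h'(s)$, which proves (i). On the new admissible pairs,
$$M_h\le T_h^-M_{h+1}\le r_h+P_hM_{h+1},\qquad r_h+P_hU_{h+1}\le T_h^+U_{h+1}\le U_h.$$
This proves (ii), and $M_h\le U_h$ follows by induction.

**Width.** The norms below refer to the old action sets. We use two facts. First, $\|P_hu\|_h\le\|u\|_{h+1}$. Second, the function $s\mapsto\max_{a\in\mathcal A_h(s)}|u(s,a)|$ has norm $\|u\|_h$, because changing the action at stage $h$ does not change the law of $s_h$. These facts give
$$\|U_h-L_h\|_h\le\|T_h^+U_{h+1}-T_h^-L_{h+1}\|_h\le2\alpha\epsilon+\|U_{h+1}-L_{h+1}\|_{h+1}.$$
Hence $\|U_h-L_h\|_h\le2H\alpha\epsilon$.

Let $a\in\mathcal A_h'(s)$ attain $M_h(s)$. Since $L_h(s)\le T_h^+U_{h+1}(s,a)$,
$$(U_h-M_h)(s)\le(U_h-L_h)(s)+(T_h^+U_{h+1}-T_h^-M_{h+1})(s,a).$$
Taking norms gives $\|U_h-M_h\|_h\le(2H+2)\alpha\epsilon+\|U_{h+1}-M_{h+1}\|_{h+1}$. Therefore $\rho(U_1-M_1)\le4H^2\alpha\epsilon=\epsilon/2$. ∎

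### B.3 Proof of Lemma 7.6

The episode count follows from Lemma 7.4. That lemma also gives $P_h\underline V_{h+1}^2\le u_h\le1$. By condition (ii), $(\underline V_h-r_h)_+\le P_h\underline V_{h+1}$. Together these give $\mathbb V_{P_h}\underline V_{h+1}\le v_h\le1$.

Since $r_h\le1/H$ and $\underline V_h\le1$, we have $(\underline V_h-r_h)_+^2\ge\underline V_h^2-2/H$. Combining this with $\|u_h-P_h\underline V_{h+1}^2\|_h\le1/H$ gives
$$\nu_h^\pi(v_h)\le\mathbb E_\pi\big[\underline V_{h+1}^2(s_{h+1})-\underline V_h^2(s_h)\big]+3/H.$$
The sum over $h$ telescopes to at most $3$. ∎

## C Regret Upper Bound

Let $\mathcal E$ be the event that every call to Upper completed within the first $K$ episodes succeeds. There are at most $K$ such calls. Each uses episodes played after its target and policy were fixed. By Lemma 7.2, $\Pr(\mathcal E^c)\le Ke^{-2\iota}\le1/K$. Thus $\mathcal E^c$ contributes at most $1$ to the expected normalized regret.

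### C.1 Proof of Theorem 6.1

Let $\theta=(D/K)^{1/7}$. We must bound the expected normalized regret by
$$C\sqrt{DHK\log(2H)}+C\iota^2H^7K\theta^4.\tag{7}$$
This is trivial if $H^7\theta^4>1/16$, so assume otherwise. Then $\theta\le1/(2H)$.

Let $\epsilon$ be the largest number $2^{-l}$, with $l\ge0$ an integer, that does not exceed $H^7\theta^3$. Let $n=\lceil K\theta^2/H^4\rceil$. Since $K\theta^2=D\theta^{-5}\ge H^4$, we have $n\le2K\theta^2/H^4$ and $B\ge1$. We also have $\log_2(2/\epsilon)\le C\iota$.

**Lines 1–2.** On $\mathcal E$, the call to Halve at width $2^{-i}$ plays $O(\iota^2H^{14}D4^i)$ episodes, each with regret at most $2^{-i}$. Moreover, $2^l-1\le2/(H^7\theta^3)$. By Lemmas 7.5 and 7.6, these lines cost at most
$$C\iota^2D\big(H^{14}(2^l-1)+H^{10}\big)\le C\iota^2H^7K\theta^4.$$
If they use all $K$ episodes, we are done. Otherwise, condition on their outcome in $\mathcal E$. The regret of each episode is nonnegative, so we may bound the regret of Line 4 as if it ran to completion.

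**Decomposition of Line 4.** Define
$$f_h=P_h\underline V_{h+1},\qquad e_{b,h}=P_h(\widehat V_{b,h+1}-\underline V_{h+1}),\qquad Z_{b,h}=r_h+f_h+e_{b,h}.$$
For every admissible $\pi$, telescoping gives
$$\rho(V_1^\pi-\widehat V_{b,1})=\sum_h\nu_h^\pi(Z_{b,h}-\widehat V_{b,h}).$$
Write $\nu_h^*$ and $\nu_h^b$ for the laws under $\pi^*$ and $\pi_b$. We have $\nu_h^b(\widehat V_{b,h})=\nu_h^b(\widehat Q_{b,h})$. Subtracting the identities for these two policies yields
$$\rho(V_1^*-V_1^{\pi_b})=\sum_h\Big[\nu_h^*(\widehat Q_{b,h}-\widehat V_{b,h})+\nu_h^*(Z_{b,h}-\widehat Q_{b,h})+\nu_h^b(\widehat Q_{b,h}-Z_{b,h})\Big].$$

The function $\widehat V_{b,h+1}$ lies in the bracket. By condition (ii), $\underline V_h\le Z_{b,h}\le\overline V_h$ on $Y_h$. The truncation in Line 4(c) therefore increases neither $(Z_{b,h}-\widehat Q_{b,h})_+$ nor $(\widehat Q_{b,h}-Z_{b,h})_+$. Each block has $2Hn$ episodes, so Line 4 costs at most $I_1+I_2+I_3$, where
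$$\begin{aligned}
I_1&=2Hn\sum_{b,h}\nu_h^*(\widehat Q_{b,h}-\widehat V_{b,h}),\\
I_2&=2Hn\sum_{b,h}\big[\nu_h^*(f_h-\bar g_{b,h})_++\nu_h^b(\bar g_{b,h}-f_h)_+\big],\\
I_3&=2Hn\sum_{b,h}\big[\nu_h^*(e_{b,h}-\bar e_{b,h})_++\nu_h^b(\bar e_{b,h}-e_{b,h})_+\big].
\end{aligned}$$

**Bounding $I_1$.** The gains at $(h,s)$ lie in an interval of length $w_h(s)$, and $\nu_h^*(w_h)\le\epsilon$. Lemma F.2 gives
$$I_1\le2H^2n\epsilon\sqrt{B\iota}\le2H\epsilon\sqrt{HnK\iota}\le C\iota H^{6.5}K\theta^4.$$

**Bounding $I_2$.** Fix $h$. Each announcement $g_t$ of $F_h$ is made before its episode begins. Given the past, the pair $x_t$ has law $\nu_h^b$, where $b$ is the current block. By convexity of the positive part, the expected stage-$h$ part of $I_2$ is at most twice the left side of Lemma 7.3, taken with $\nu^*=\nu_h^*$.

Here $\tau=1/H$, $J\le\log_2(2H)$, and the number of rounds is $HnB\le K/2$. By Lemma 7.6, $v_h$ is a valid variance bound, $\sum_h\nu_h^*(v_h)\le3$ and $\sum_h\bar v_h\le3$. The last factor in Lemma 7.3 therefore sums over $h$ to at most $7H$. Hence
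$$\mathbb EI_2\le C\sqrt{DHK\log(2H)}+C\iota^2HD,$$
and $HD=HK\theta^7\le H^7K\theta^4$.

**Bounding $I_3$.** Fix $(b,h)$ and condition on the history before the corresponding $n$ episodes. The target is then fixed and lies between $0$ and $w_{h+1}\le1$. Its variance is at most $P_hw_{h+1}\le w_h$ on $Y_h$. Both $\nu_h^*(w_h)$ and $\nu_h^b(w_h)$ are at most $\epsilon=\tau$, so the last factor in Lemma 7.3 is at most $3$. Convexity and $2HnB\le K$ give
$$\mathbb EI_3\le CHK\Big(\sqrt{\frac{D\iota\epsilon}{n}}+\frac{D\iota^2}{n}\Big)\le C\iota^2K\big(H^{6.5}\theta^4+H^5\theta^5\big).$$

**Putting Together.** Line 5 has fewer than $2Hn$ episodes and costs at most $2Hn\epsilon\le4H^4K\theta^5$. Adding all contributions proves (7). Multiplying by $H$ restores the original scale. ∎

### C.2 Proof of Theorem 6.2

Halve accesses the one-step learners only through Upper, so it needs only $\sigma=1$. Put $G=C\iota^2H^{14}D$. On $\mathcal E$, the call at width $2^{-i}$ plays at most $\min\{G4^i,K\}$ episodes, each with regret at most $2^{-i}$. The normalized regret is at most
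$$\sum_{i\ge0}\min\{G2^i,K2^{-i}\}\le C\sqrt{GK}.$$
Multiplying by $H$ gives the first claim. For the second, take $D=\Gamma^2K^{2\beta-1}$. Then $\Gamma n^\beta\le\sqrt{Dn}$ for all $n\le K$. ∎

## D Lower Bound

**Hard MDP Instance.** As in Zhou et al. (2021), reward is earned only in an absorbing state. Our instance spreads the probability of absorption over $\log H$ variance levels. Let
$$J=\lfloor\log_2H\rfloor,\qquad q_j=2^{-j-1},\qquad p_j=\frac1{4HJq_j}\quad(j\in[J]).$$
The $p_j$ sum to at most $1$. Let $p_0$ be the remaining mass, and let $\rho=p$.

The states are $0,1,\dots,J$ and an absorbing state $\star$. The actions are $1$ and $2$. The reward is $1$ at $\star$ and $0$ elsewhere. From $(j,a)$, the next state is $\star$ with probability $q(j,a)$, and is otherwise drawn from $p$. The class consists of all such kernels with
$$q(0,a)=0,\qquad q(j,1)=q_j,\qquad q(j,2)\in[q_j/2,\,2q_j].$$

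**One-Step Complexity.** Fix a one-step problem that has an eligible kernel, and put $\delta=V(\star)-p(V)$. Then $f(j,a)=p(V)+\delta q(j,a)$, and $f$ is unknown only at the pairs $(j,2)$. We may assume $\delta\ne0$.

Let $\varsigma_j=|\delta|\sqrt{q_j}$. The variance at $(j,2)$ is at least $\delta^2q(j,2)(1-q(j,2))\ge\varsigma_j^2/4$. Thus $\varsigma_j\le2\sigma$ whenever $(j,2)\in Y$. The $\varsigma_j$ form a geometric sequence, so
$$\sum_{j:(j,2)\in Y}\varsigma_j\le7\sigma.\tag{8}$$

We use an index rule in the spirit of Audibert and Bubeck (2009). Known pairs get their true value as index. After $N$ picks of $(j,2)$, its index $u_N$ is defined as follows.

- If $N<1/q_j$, then $u_N$ is the largest value of $f(j,2)$ that the class permits.
- Otherwise $u_N=\hat f_N+\varsigma_jn^{1/4}N^{-3/4}$, where $\hat f_N$ is the sample mean of $p(V)+\delta\mathbf 1\{s'=\star\}$.

For the analysis, draw $2n$ samples of each pair in advance, and write $f$ for $f(j,2)$.

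In the first case, $0\le u_N-f\le2q_j|\delta|\le2\varsigma_j/\sqrt{N+1}$. In the second case, $\mathbb E|\hat f_N-f|\le\varsigma_j\sqrt{2/N}$. Therefore
$$\sum_{N<n}\mathbb E(u_N-f)_+\le C\varsigma_j\sqrt n.$$

To bound underestimation, take $i$ with $1/q_j\le2^i\le n$, and let $X_i=\max_{2^i\le N<2^{i+1}}|\hat f_N-f|$. A binomial variable of mean $\mu$ has fourth central moment at most $\mu+3\mu^2$. Doob's $L^4$ inequality then gives $\mathbb EX_i^4\le C\varsigma_j^44^{-i}$. On this range of $N$, the bonus is at least $b_i=\varsigma_jn^{1/4}2^{-3(i+1)/4}$. Since $(x-b)_+\le x^4/b^3$ for $x\ge0$,
$$\mathbb E\max_{N\le n}(f-u_N)_+\le\sum_i\frac{\mathbb EX_i^4}{b_i^3}\le C\varsigma_jn^{-3/4}\sum_{2^i\le n}2^{i/4}\le\frac{C\varsigma_j}{\sqrt n}.$$

By (1) and (8), the expected regret is at most $C\sigma\sqrt n$. The one-step complexity is thus at most an absolute constant $D_0$.

**Regret.** Let $\Delta_j=\frac18\sqrt{q_j/(Kp_j)}$. Since $K\ge HJ$, we have $\Delta_j\le q_j/4$. At stage $h$, take $q(j,2)=q_j+\xi_{h,j}\Delta_j$, where the $\xi_{h,j}$ are independent uniform signs.

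Under any strategy, the probability of absorption at one stage is at most $\sum_j2p_jq_j=1/(2H)$. This has two consequences.

- Given the past episodes, $\Pr(s_h=j)\in[p_j/2,p_j]$.
- For $h\le H/2$, we have $V_{h+1}^*(\star)-p(V_{h+1}^*)\ge(H-h)/2\ge H/4$. The wrong action at $(h,j)$ therefore has gap $V_h^*-Q_h^*\ge H\Delta_j/4$.

Fix $(h,j)$ and all other signs. Let $\Pr_+$ and $\Pr_-$ be the laws of the interaction for $\xi_{h,j}=\pm1$. By the chain rule and the inequality $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$,
$$\mathrm{KL}({\Pr}_+,{\Pr}_-)\le Kp_j\cdot16\Delta_j^2/q_j=1/4.$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

Let $y_k^a$ be the probability, given the earlier episodes, that episode $k$ visits $(j,a)$ at stage $h$. This is the same function of the history under both laws, and $y_k^1+y_k^2\ge p_j/2$. Integrating against $\min\{\Pr_+,\Pr_-\}$ gives
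$$\mathbb E_+y_k^1+\mathbb E_-y_k^2\ge p_j/4.$$
On average over the signs, the wrong action is thus played at $(h,j)$ at least $Kp_j/8$ times.

Expected regret equals the expected sum of the gaps of the actions played. Its average over the signs is therefore at least
$$\lfloor H/2\rfloor\sum_{j=1}^J\frac{Kp_j}8\cdot\frac{H\Delta_j}4\ge\frac{\sqrt{H^3JK}}{1536}.$$
This proves Theorem 6.5. ∎

**Remark D.1.** The regret calculation uses only $q_j\le1/4$, $p_jq_j=1/(4HJ)$, $\sum_jp_j\le1$ and $K\ge HJ$. Taking $J=H$ and $q_j=1/(4H)$ gives regret $\Omega(H^2\sqrt K)$ for $K\ge H^2$.

For this second class, apply the rule of Appendix E(a) to the observations $p(V)+\delta\mathbf 1\{s'=\star\}$ at the $H$ unknown pairs. Their variance is at most $1/H$, so the one-step regret is $O(\sqrt{\iota n}+H\iota^2)$. Always using the largest permitted value as the index gives regret at most $n/H$. The better of the two bounds is $O(\iota\sqrt n)$. Hence Theorem 6.1 would be false if Definition 3.2 were imposed only at $\sigma=1$.

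## E Proof of Corollary 6.3

**(a)** Put $\kappa=\log(2SAK^2)$. Use the index $1$ for a pair that has not been picked. After $N$ picks, use the sample mean of $V(s')$ plus $\sigma\sqrt{2\kappa/N}+\kappa/N$. By Bernstein's inequality, with probability at least $1-1/K$, every sample mean is within this bonus of $f$. Summing (1) gives regret $O(\sigma\sqrt{SA\kappa n}+SA\kappa^2)$.

**(b)** Bounds of this form are known for contextual bandits (Jia et al., 2024; Pacchiano, 2025). We give a proof that allows prices.

Let $\mathcal G_1\subseteq\mathcal F_V$ be the net, and let $f^\circ\in\mathcal G_1$ be within $1/K$ of $f$. Put $\kappa=\log(2\mathcal NK^2)$ and $\beta_l=8(\sigma^2+2^{-l})\kappa$ for integers $0\le l\le\log_2K$.

In round $t$, use the index $\max_{g\in\mathcal G_t}g$, or pass if $\mathcal G_t$ is empty. If $x_t$ is picked, let $y_t=V(s_t')$, and let $\omega_t$ be the diameter of $\{g(x_t):g\in\mathcal G_t\}$. On a pass, let $\omega_t=0$. Assign $t$ to the set $I_l$ if $2^{-l-1}<\omega_t\le2^{-l}$. To form $\mathcal G_{t+1}$, remove each $g$ for which some $l$ and some $g'\in\mathcal G_t$ satisfy
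$$\sum_{i\in I_l,\ i\le t}\big[(g(x_i)-y_i)^2-(g'(x_i)-y_i)^2\big]>\beta_l.$$

Fix $g$ and $l$. Let $a_i=(g-f^\circ)(x_i)$ if $i\in I_l$ and $g,f^\circ\in\mathcal G_i$, and let $a_i=0$ otherwise. Then $|a_i|\le2^{-l}$. Apply Lemma F.3 to $2a_i(y_i-f(x_i))$ with $1/\lambda=8\sigma^2+2^{1-l}$, and take a union bound over $g$ and $l$. The approximation error satisfies $\sum_i2|a_i|/K\le2^{1-l}$. Hence, with probability at least $1-1/K$, for all $g$, $l$ and $t$,
$$\sum_{i\le t}\big[a_i^2-2a_i(y_i-f^\circ(x_i))\big]\ge\frac12\sum_{i\le t}a_i^2-\beta_l.$$

While $g$ and $f^\circ$ both survive, the left side is the excess squared loss of $g$ over $f^\circ$ on $I_l$. By induction, $f^\circ$ is never removed, and every survivor has $\sum_ia_i^2\le4\beta_l$. Any two survivors therefore have squared distance at most $16\beta_l$ on the earlier rounds of $I_l$. Lemma F.4 gives
$$|I_l|\le Cd\kappa(\sigma^24^l+2^l).$$

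By (1), round $t$ has regret at most $\omega_t+2/K$. Rounds in no $I_l$ have $\omega_t\le1/K$. The expected regret is thus at most
$$C+\sum_l2^{-l}\min\{n,\ Cd\kappa(\sigma^24^l+2^l)\}\le C\big(\sigma\sqrt{d\kappa n}+d\kappa\log(2K)\big).$$

**(c)** Equip the span of $\mathcal F_V$ with the sup norm. A volume argument gives $\mathcal N\le(1+2K)^d$. In an Auerbach basis of this space, both the feature vectors and the coefficient vectors of members of $\mathcal F_V$ have Euclidean norm at most $\sqrt d$. A linear class with these norm bounds has eluder dimension $O(d\log(2d/\varepsilon))$ at scale $\varepsilon\le1$ (Russo and Van Roy, 2013). Now apply (b). ∎

## F Auxiliary Lemmas

**Lemma F.1 (Sperner; see Su, 1999).** *Triangulate the simplex $\{z\ge0:\sum_yz_y=m\}$, where $m>0$. Label each vertex $z$ of the triangulation by a coordinate $y$ with $z_y>0$. Then some cell carries all labels.*

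**Lemma F.2 (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).** *Suppose that the gains $Q_{b,h}(s,\cdot)$, for $b\in[B]$, lie in an interval of length $w_h(s)$. Then the policies (2) satisfy, for every $a\in\mathcal A_h(s)$,*
$$\sum_{b=1}^B\Big[Q_{b,h}(s,a)-\sum_{a'}\pi_{b,h}(a'\mid s)Q_{b,h}(s,a')\Big]\le w_h(s)\sqrt{B\iota}.$$

This is the usual bound $(\log A)/\eta+\eta Bw_h(s)^2/8$ at the learning rate $\eta$ in (2).

**Lemma F.3 (Freedman, 1975).** *Let $X_i\le1/\lambda$ be martingale differences, with $\lambda>0$. With probability at least $1-e^{-\kappa}$, for all $t$,*
$$\sum_{i\le t}X_i\le\lambda\sum_{i\le t}\mathbb E[X_i^2\mid\text{past}]+\kappa/\lambda.$$

This form follows from $e^z\le1+z+z^2$ for $z\le1$ and Ville's inequality.

The *eluder dimension* of $\mathcal F$ at scale $\varepsilon$ is the length of the longest sequence $x_1,x_2,\dots$ with the following property for some $\varepsilon'\ge\varepsilon$. For each $t$ there are $g,g'\in\mathcal F$ with $\sum_{i<t}(g-g')^2(x_i)\le\varepsilon'^2$ and $|g-g'|(x_t)>\varepsilon'$.

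**Lemma F.4 (Russo and Van Roy, 2013).** *Let $\mathcal F$ have eluder dimension at most $d$ at scale $\varepsilon$. Suppose that for each $t\in[m]$ there are $g_t,g_t'\in\mathcal F$ with $|g_t-g_t'|(x_t)>\varepsilon$ and $\sum_{i<t}(g_t-g_t')^2(x_i)\le\beta$. Then $m\le(\beta/\varepsilon^2+1)d$.*

*Proof.* Keep $\lfloor\beta/\varepsilon^2\rfloor+1$ lists. Append $x_t$ to a list on which the sum of $(g_t-g_t')^2$ is at most $\varepsilon^2$. Such a list exists by the pigeonhole principle. By the definition of eluder dimension, no list grows beyond length $d$. ∎
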